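\documentclass{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathsf{E}}

\title{A tight regret analysis for UCB-N on random feedback graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For stochastic online learning with an undirected feedback graph, \citet{mehta} bounded the pseudo-regret of UCB-N and TS-N by $\log(KT)$ times the largest sum of inverse gaps over an independent set, times an extra factor of order $\log\alpha$, where $\alpha$ is the independence number. We ask how large this factor really is on a typical graph. For UCB-N, we determine it up to universal constants on the Erd\H{o}s--R\'enyi graph $G(K,p)$ throughout the range $1/K\ll p\le 1/2$. When $p=K^{-\beta}$ with $0<\beta<1$, the answer is $\sqrt{\log\alpha/\log\log\alpha}$. The improved upper bound also holds for TS-N.
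\end{abstract}

\section{Introduction}

We study stochastic bandits in which pulling an arm also reveals the rewards of its neighbors in a graph \citep{caron}. An instance consists of an undirected graph $G$ on the arms $[K]$ and an unknown distribution $P$ on $[0,1]^K$ with means $\mu_1,\dots,\mu_K$. Let $N(a)$ consist of $a$ and its neighbors. Each round $t=1,\dots,T$ proceeds as follows:
\begin{itemize}
\item The learner chooses an arm $a_t$.
\item A fresh vector $X_t\sim P$ is drawn, and the learner earns $X_{t,a_t}$.
\item The rewards $X_{t,a}$ for $a\in N(a_t)$ are revealed.
\end{itemize}
With gaps $\Delta_a=\max_b\mu_b-\mu_a$, the pseudo-regret is $\bar R_T=\E\sum_{t\le T}\Delta_{a_t}$. We assume that some gap is positive, and write
\[
W:=\max_{I\text{ independent}}\ \sum_{a\in I,\ \Delta_a>0}\frac1{\Delta_a}.
\]

The first gap-dependent guarantees for the upper confidence bound algorithm UCB-N and the Thompson Sampling algorithm TS-N used clique covers \citep{caron,hu}. \citet{ltw} proved a bound of order $\log(KT)\log(T)\,W$ for both algorithms. \citet{mehta} sharpened this to order
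\begin{equation}\label{eq:old}
\log(KT)\cdot(\log_2\alpha+3)\cdot W,
\end{equation}
where $\alpha$ is the independence number of $G$, and left open whether the middle factor is ever needed.

Whatever happens on the worst graph, each graph has its own best factor. For UCB-N it is
\[
\rho(G):=\sup_{P,\,T}\ \frac{\bar R_T}{\log(KT)\,W}.
\]
We ask: \emph{what is $\rho(G)$ for a typical graph of a given density?} Let $G\sim G(K,p)$, with $p\le1/2$ and $Kp\to\infty$. We show that, with high probability, $\rho(G)$ is within universal constants of
\begin{equation}\label{eq:new}
\Psi:=\min\left\{\log\alpha,\ \ \frac{\log K}{\log(1/p)}+\sqrt{\frac{\log(Kp)}{\log\log(Kp)}}\right\}.
\end{equation}
The term $\log K/\log(1/p)$ is the order of the clique number. For $p=1/2$, formula \eqref{eq:new} says that \eqref{eq:old} is tight. For $p=K^{-\beta}$, it replaces $\log\alpha$ by $\sqrt{\log\alpha/\log\log\alpha}$, and says that nothing smaller will do.

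Our upper bound starts from the layering argument of \citet{ltw} and the counting of phases by \citet{mehta}. Its main new step bounds the fractional chromatic number of small subgraphs of $G(K,p)$. For this we adapt the random process of \citet{martinsson}, designed for triangle-free graphs, so that it tolerates triangles. Our lower bound finds an induced subgraph on which UCB-N pays for many phases in succession. One of the two constructions is a random graph with geometrically shrinking parts. Such graphs go back to \citet{prs}, and \citet{dow} and \citet{blumenthal} used them to separate the fractional chromatic number from the Hall ratio. Erd\H{o}s--R\'enyi feedback was also studied by \citet{kocak}, but with adversarial losses and a new graph in every round. Here the graph is drawn once.

\section{Preliminaries}

Let $n_a(t)$ be the number of observations of arm $a$ before round $t$, and let $\hat\mu_a(t)$ be their average. The successive observations of any one arm are i.i.d. As in \citet[Algorithm 2]{ltw} with $\delta=1/T$, UCB-N pulls the arm with the largest index
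\[
\hat\mu_a(t)+\sqrt{B/n_a(t)},\qquad B:=\tfrac12\log(2KT^2).
\]
Unobserved arms have infinite index. Ties go to the smallest label, and the labels are not sorted by mean. Only our lower bound uses this tie-breaking rule. TS-N rounds each observation to a Bernoulli variable with the same mean, samples from each arm's Beta posterior under a uniform prior, and pulls the arm with the largest sample.

The letters $c$ and $C$ denote positive universal constants. For $G(K,p)$ we always assume that $p\le1/2$ and $Kp\to\infty$, and we set
\[
\ell:=\log(Kp),\qquad u:=\log(1/p),\qquad \kappa:=\sqrt{\ell/\log\ell}.
\]
Inequalities involving these are meant for large $K$. ``With high probability'' means with probability tending to $1$ as $K\to\infty$.

For an integer $\phi\ge1$, \emph{phase} $\phi$ consists of the arms with $2^{-\phi}<\Delta_a\le2^{1-\phi}$. Let $I_\phi$ be a largest independent set within phase $\phi$, let $K_\phi=|I_\phi|$, and put
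\[
\Phi:=\sum_{\phi\ge1}K_\phi2^\phi .
\]
The following reduction is the starting point of \citet{mehta} and comes from the analysis of \citet{ltw}. We include a proof for completeness.

\begin{lemma}\label{lem:phases}
Both UCB-N and TS-N satisfy $\bar R_T\le C\log(KT)\,\Phi$.
\end{lemma}

\begin{proof}
Place each pull of an arm $a$ in the first layer that contains no pull of an arm in $N(a)$. Every layer is an independent set, and the pull lands in one of the first $n_a(t)+1$ layers. Given $L\ge1$, call a pull of a suboptimal arm $a$ \emph{early} if $n_a(t)\le L/\Delta_a^2$. Phase $\phi$ has at most $2L4^\phi K_\phi$ early pulls, so all early pulls together cost at most $4L\Phi$.

For UCB-N, take $L=4B$. By Hoeffding's inequality, with probability at least $1-1/T$ we always have $|\hat\mu_a-\mu_a|\le\sqrt{B/n_a}$. Then every suboptimal pull is early.

For TS-N, take $L=8\log(KT^2)$, and let $a^*$ be an optimal arm. A posterior sample based on $n$ observations exceeds their average by $\epsilon$ with probability at most $e^{-2n\epsilon^2}$. Combine this with Hoeffding's inequality. With probability at least $1-2/T$, every pull in phase $\phi$ that is not early occurs in a round where all samples are at most $\mu_{a^*}-\epsilon$, for $\epsilon=2^{-\phi-1}$.

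Let $\pi_n$ be the posterior probability that the sample of $a^*$ exceeds $\mu_{a^*}-\epsilon$ after $n$ observations. Given the past, the probability of such a round is at most $1/\pi_n-1$ times the probability of pulling $a^*$, where $n=n_{a^*}(t)$. Distinct pulls of $a^*$ have distinct $n$. Lemma 2 of \citet{ag} implies that $\E[1/\pi_n]-1\le C/((n+1)\epsilon^2)$. The expected number of such rounds is therefore $O(4^\phi\log(2T))$, and each nonempty phase adds $O(2^\phi\log(2T))$ to the regret.
\end{proof}

\section{Improved upper bound}

The \emph{fractional chromatic number} of a graph is the least $x$ such that, for all nonnegative vertex weights, some independent set carries at least a $1/x$ share of the total weight. Let $\chi_s$ be its maximum over the induced subgraphs of $G$ with at most $s$ vertices. Taking $s=1$ in the next lemma recovers \eqref{eq:old}.

\begin{lemma}\label{lem:general}
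For every graph, all gaps, and every real $s\ge1$,
\[
\Phi\le 2\bigl(\max\{\log_2(\alpha/s),0\}+\chi_s+4\bigr)W.
\]
\end{lemma}

\begin{proof}
Arms in phase $\phi$ have $2^\phi\le2/\Delta_a$, so $K_\phi2^\phi\le2W$. We split the phases into three ranges.

Since $K_\phi\le\alpha$, the phases with $2^\phi\le W/\alpha$ contribute at most $2W$ in total. At most $\max\{\log_2(\alpha/s),0\}+3$ phases satisfy $W/\alpha<2^\phi\le4W/s$, and each contributes at most $2W$. Over the phases with $2^\phi>4W/s$, we have $\sum K_\phi\le\sum2W2^{-\phi}\le s$. The union of these $I_\phi$ thus has at most $s$ vertices. Its inverse gaps sum to at most $\chi_sW$, so it contributes at most $2\chi_sW$.
\end{proof}

To bound $\chi_s$ we use ordered graphs. For a vertex $v$ of such a graph, let $N^-(v)$ be its set of earlier neighbors, and let
\[
N^{--}(v):=N^-(v)\cap\bigcup_{x\in N^-(v)}N^-(x).
\]
All the sets $N^{--}(v)$ are empty exactly when the graph is triangle-free. That case of the next lemma, together with the process and the change of measure in the proof, is due to \citet{martinsson}.

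\begin{lemma}\label{lem:activity}
Let $d\ge2$ and $r\ge1$. Suppose that $|N^-(v)|\le d$ and $|N^{--}(v)|\le r$ for every vertex of an ordered graph. Then its fractional chromatic number is at most $100\,(r+d/\log d)$.
\end{lemma}

\begin{proof}
Let $\gamma=1/(8e(r+d/\log d))$. It suffices to construct a random independent set that contains each vertex with probability at least $\gamma/4$.

Visit the vertices in order. At $x$, put $\lambda_x=\gamma\prod_{y\in N^-(x)}\xi_y$, and select $x$ with probability $1-e^{-\lambda_x}$. Set $\xi_x=0$ if $x$ is selected, and $\xi_x=e^{\lambda_x}$ otherwise. The selected set is independent, and each $\xi_x$ has conditional mean $1$.

Fix $v$, and let $Z=\sum_{x\in N^-(v)}\lambda_x$. Let $Q$ be the law of the modified process in which vertices of $N^-(v)$ are never selected. A history before $v$ that selects none of them has probability $e^{-Z}$ times its $Q$-probability. Since $1-e^{-z}\ge z/2$ on $[0,1]$,
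\begin{equation}\label{eq:tilt}
\Pr(v\text{ is selected})=\E_Q\bigl[e^{-Z}\bigl(1-\exp(-\gamma e^Z)\bigr)\bigr]\ge\frac\gamma2\,Q(\gamma e^Z\le1).
\end{equation}
For $x\in N^-(v)$, let $M_x=\gamma\prod_{y\in N^-(x)\setminus N^-(v)}\xi_y$. Then $\E_QM_x=\gamma$, and under $Q$,
\[
\lambda_x=M_x\exp\Bigl(\sum_{y\in N^-(x)\cap N^-(v)}\lambda_y\Bigr).
\]
By Markov's inequality, with $Q$-probability at least $1/2$ we have both
\[
\sum_{x\in N^{--}(v)}M_x\le4r\gamma\qquad\text{and}\qquad\sum_{x\in N^-(v)}M_x\le4d\gamma .
\]
On this event $\lambda_x\le eM_x$ for all $x\in N^-(v)$, by induction along the order: the exponent involves only earlier vertices of $N^{--}(v)$, so it is at most $4er\gamma\le1$. Hence $Z\le4ed\gamma\le\frac12\log d$ and $\gamma e^Z\le\gamma\sqrt d\le1$. Now apply \eqref{eq:tilt}.
\end{proof}

\begin{lemma}\label{lem:upper}
With high probability, $G\sim G(K,p)$ has $\alpha\le3\ell/p$ and satisfies $\Phi\le C\Psi W$ for all gaps simultaneously.
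\end{lemma}

\begin{proof}
For $m=\lceil3\ell/p\rceil$, the expected number of independent sets of size $m$ is at most $((eK/m)e^{-p(m-1)/2})^m=o(1)$. So $2\le\alpha\le3\ell/p$ with high probability, and Lemma~\ref{lem:general} with $s=1$ gives $\Phi=O(W\log\alpha)$. If $u\le\kappa$, then $\log\alpha\le2\kappa$ and we are done. Assume from now on that $u>\kappa$, and set
\[
s:=e^{-\kappa}/p,\qquad d_0:=\lceil\ell/\kappa\rceil+3,\qquad d:=2d_0,\qquad r_0:=4\log(K)/u .
\]

\subsubsection*{Small sets have few edges}
The expected number of sets of size $m\le s$ that span at least $d_0m$ edges is at most
\[
\left[\frac{eK}m\Bigl(\frac{emp}{2d_0}\Bigr)^{d_0}\right]^m\le\bigl[e^\ell(mp)^{d_0-1}\bigr]^m\le e^{-2\kappa m}.
\]
The sum over $m\ge1$ is $o(1)$, so with high probability there is no such set.

\subsubsection*{Few edges close triangles}
Let $\mathcal F_m$ be the family of graphs on the ordered set $[m]$ in which $|N^-(i)|\le d$ for all $i$. For $F\in\mathcal F_m$, let $e(F)$ be its number of edges and let $\tau(F)=\sum_i|N^{--}(i)|$. We claim that for $m\le s$,
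\begin{equation}\label{eq:count}
\sum_{F\in\mathcal F_m}p^{\,e(F)-\tau(F)/2}\le2^m .
\end{equation}
Given the restriction of $F$ to $[i-1]$, list $N^-(i)$ from latest to earliest. An entry that lies in $N^{--}(i)$ is an earlier neighbor of a previous entry. It therefore has at most $d^2$ possible values, and it contributes a factor $\sqrt p$. Any other entry has at most $m$ possible values and contributes a factor $p$. Summing over the next entry gives at most
\[
d^2\sqrt p+mp\le d^2e^{-\kappa/2}+e^{-\kappa}\le1/2 .
\]
Summing over lists of all lengths gives at most $2$ for each $i$, which proves \eqref{eq:count}.

Consequently, the probability that some sequence of $m$ distinct vertices of $G$ induces an $F\in\mathcal F_m$ with $\tau(F)>r_0m$ is at most $K^m2^mp^{r_0m/2}=(2/K)^m$. With high probability, this happens for no $m\le s$.

\subsubsection*{Combining the two estimates}
Take at most $s$ vertices with any nonnegative weights, and order them by decreasing weight. If a nonnegative function has average at most $x$ on every prefix, then summation by parts shows that its weighted average is at most $x$. The vertices where it exceeds $2x$ then carry at most half of the weight.

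Apply this first to $|N^-(v)|$ with $x=d_0$, and delete the vertices where it exceeds $d$. In what remains, apply it to $|N^{--}(v)|$ with $x=r_0$, and delete again. Deletion only shrinks $N^-$ and $N^{--}$. The surviving graph carries at least a quarter of the weight and satisfies the hypotheses of Lemma~\ref{lem:activity} with $r=2r_0$. Thus
\[
\chi_s\le400\,(2r_0+d/\log d)=O\bigl(\log(K)/u+\kappa\bigr),
\]
since $d$ has order $\sqrt{\ell\log\ell}$. Finally, $\log(\alpha/s)\le\kappa+\log(3\ell)=O(\kappa)$, and Lemma~\ref{lem:general} completes the proof.
\end{proof}

\section{Matching lower bound}

Making $\Phi/W$ large does not by itself make the regret large, because arms with small gaps may reveal their worse neighbors for free. We need to keep UCB-N away from the better arms until it has paid for the worse ones. The following structure does this. Fix $R=2^{15}$ and $g=2^{10}$. The \emph{greedy independent set} is obtained by scanning the arms $1,2,\dots,K$ and keeping each arm that has no kept neighbor.

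\begin{definition}
A \emph{tower} consists of disjoint nonempty levels $S_0,\dots,S_k\subseteq[K]\setminus\{1\}$, with $k\ge1$ and $R^k\le K$, such that:
\begin{itemize}
\item[(T1)] The set $\{1\}\cup S_0$ is an initial segment of the greedy independent set, and arm $1$ has no neighbor in any level.
\item[(T2)] Distinct arms $a\in S_i$ and $b\in S_j$ are nonadjacent whenever $|i-j|\le2$.
\item[(T3)] Every $a\in S_j$ has $|N(a)\cap S_i|\ge g$ for all $0\le i\le j-3$.
\item[(T4)] Every $a\in S_j$ has $\sum_{i=1}^{j-3}|N(a)\cap S_i|\,R^{2(i-j)}\le16R^{-3}$.
\end{itemize}
Its \emph{ratio} is $\sum_{i=1}^k|S_i|R^i$ divided by the maximum of $\sum_{i=1}^k|I\cap S_i|R^i$ over independent sets $I$.
\end{definition}

\begin{lemma}\label{lem:dynamics}
Let $K\ge2^{13}$, and suppose that $G$ has a tower of ratio $\eta$. Then there is a vector of means such that, for every $P$ with these means and every $T\ge K^8$, UCB-N has
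\[
\bar R_T\ge2^{-10}\,\eta\,\log(KT)\,W.
\]
\end{lemma}

\begin{proof}
Let $\delta_0=1/K$, and let $\delta_i=K^{-2}R^{-i}$ for $i\ge1$. Give arm $1$ mean $1/2$, and give each arm of $S_i$ mean $1/2-\delta_i$. All other arms, which we call \emph{outside} arms, have mean $0$.

By Hoeffding's inequality, the bound $|\hat\mu_a-\mu_a|\le\frac34\sqrt{B/n_a}$ holds for all observed arms in all rounds, except with probability $2KTe^{-9B/8}=(2K)^{7/16}T^{-1/8}\le1/2$. We work on the event that it holds. Write the largest index in round $t$ as $1/2+\theta_t$, so that $\theta_t\in(0,\infty]$. Then
\begin{equation}\label{eq:counts}
n_{a_t}(t)\le\frac{4B}{(\Delta_{a_t}+\theta_t)^2},\qquad\text{and}\qquad n_a(t)\ge\frac B{16(\Delta_a+\theta_t)^2}\quad\text{for all }a.
\end{equation}
In particular, a suboptimal arm $a$ is pulled at most $5B/\Delta_a^2$ times.

Let $t_i$ be the first round with $\theta_t\le\delta_i$. Before $t_k$, each arm is pulled at most $5B/\delta_k^2\le5BK^6$ times. Hence $t_0\le\dots\le t_k\le5BK^7+1\le T$. We prove by induction on $i$ that
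\begin{equation}\label{eq:blocked}
\text{no arm of a level $j\ge i+3$ is pulled before round $t_i$.}
\end{equation}

\subsubsection*{Rounds before $t_0$}
By (T1), UCB-N begins by pulling the arms of $A=\{1\}\cup S_0$. Suppose that $t<t_0$ is the first round in which it pulls an arm $b\notin A$ adjacent to $A$. Until then, each arm of $A$ was observed only through its own pulls. Thus $n_b(t)\ge\sum_{a\in N(b)\cap A}n_a(t)\ge1$, and $\theta_t$ is finite.

Suppose that $b$ is an outside arm, so that $\hat\mu_b=0$. By the greedy construction, $b$ has a neighbor $a\in A$ with a smaller label. The index of $a$ is at least that of $b$, so $b$ is not pulled. Suppose instead that $b$ is in the tower. Its level is at least $3$, and (T3), \eqref{eq:counts} and $\theta_t>\delta_0$ give $n_b(t)\ge gB/(64\theta_t^2)>4B/\theta_t^2$. Again $b$ is not pulled. Every arm of level at least $3$ is adjacent to $A$, so \eqref{eq:blocked} holds for $i=0$.

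\subsubsection*{Rounds from $t_{i-1}$ to $t_i$}
Let $i\ge1$ and $a\in S_i$. Consider the sum of $1/\Delta_b^2$ over the neighbors $b$ of $a$ that are outside or in lower levels. Outside arms contribute at most $4K$. Level $0$ contributes at most $K^3$, and nothing if $i\le2$. Together these are at most $2^{-11}/\delta_{i-1}^2$. By (T4), the other lower levels also contribute at most $2^{-11}/\delta_{i-1}^2$. Over the whole run, these neighbors therefore supply $a$ with at most
\begin{equation}\label{eq:below}
5B\cdot2^{-10}/\delta_{i-1}^2\le B/(128\,\delta_{i-1}^2)
\end{equation}
observations.

Suppose that $t<t_i$ is the first round in which an arm $b$ of level at least $i+3$ is pulled. By induction, $t\ge t_{i-1}$. Put $\theta=\min\{\theta_t,\delta_{i-1}\}>\delta_i$. Applying \eqref{eq:counts} in round $t$ or round $t_{i-1}$ gives $n_a(t)\ge B/(64\theta^2)$ for all $a\in S_i$. No neighbor of $a$ in a higher level has been pulled yet. So, by \eqref{eq:below}, $a$ itself has been pulled at least $B/(128\theta^2)$ times. Now (T3) gives $n_b(t)\ge8B/\theta^2>4B/\theta_t^2$, contradicting \eqref{eq:counts}. This proves \eqref{eq:blocked}.

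\subsubsection*{Adding up the levels}
For $i\ge1$, each $a\in S_i$ has $n_a(t_i)\ge B/(64\delta_i^2)$. By \eqref{eq:blocked} and \eqref{eq:below}, at least half of this many observations come from its own pulls. Our event has probability at least $1/2$, so
\[
\bar R_T\ge\frac B{256}\,K^2\sum_{i=1}^k|S_i|R^i .
\]
Outside arms and level $0$ contribute at most $K^2$ to $W$, which gives $W\le2K^2\max_I\sum_{i\ge1}|I\cap S_i|R^i$. The lemma follows because $B\ge\frac12\log(KT)$.
\end{proof}

\begin{lemma}\label{lem:towers}
With high probability, $G\sim G(K,p)$ has a tower of ratio at least $c\Psi$.
\end{lemma}

\begin{proof}
We give two constructions that share one procedure. Scan the vertices in the order of their labels. On reaching a vertex, reveal only its edges to previously accepted vertices. At first, accept a vertex when it has no such edge, until $1+\lceil g/p\rceil$ vertices have been accepted. These form $\{1\}\cup S_0$.

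Next fill sets $V_k,V_{k-1},\dots,V_1$, in this order, to sizes $s_i=R^{k-i}s_k$. While filling $V_i$, accept a vertex if and only if:
\begin{itemize}
\item it has exactly $g$ neighbors in $S_0$ when $i\ge3$, and none when $i\le2$;
\item its neighbors in $V_{i+3},\dots,V_k$ follow a rule given below;
\item it has no other accepted neighbor.
\end{itemize}
This ensures (T1), (T2), and the case $i=0$ of (T3).

Both constructions will have $R^ks_k\le\sqrt\ell/p\le K$, so at most $n=(2g+\sqrt\ell)/p$ vertices are accepted. In the acceptance probability, the required non-edges contribute a factor of at least $(1-p)^n\ge e^{-2pn}\ge e^{-\ell/4}$. The edges to $S_0$ contribute $\binom{|S_0|}gp^g\ge1$. We will check that the edges required by the rule contribute at least $e^{-\ell/4}$. With an unlimited supply of vertices, the expected length of the scan is then at most $ne^{\ell/2}=o(K)$. So the scan ends within $[K]$ with high probability, and we may analyze it with an unlimited supply.

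For a set $I$, write $x_i(I)=|I\cap V_i|/s_i$. Then $\sum_i|I\cap V_i|R^i=R^ks_k\sum_ix_i(I)$.

\subsubsection*{A tower built from a tree}
Let $s_k=1$ and
\[
k=k_1:=\left\lfloor\frac{\min\{\log(\ell/p),\ \ell/u\}}{2\log R}\right\rfloor,
\]
and suppose that $k_1\ge1$. Note that $R^k\le\sqrt{\ell/p}$. Identify the positions in $V_k,\dots,V_1$ with the generations of a complete $R$-ary tree. The rule is that the neighbors of the new vertex in $V_{i+3},\dots,V_k$ are exactly its ancestors there. These edges contribute at least $p^k\ge e^{-\ell/4}$.

Take $S_i=V_i$. A vertex of $S_j$ has $R^{j-i}$ neighbors in $S_i$ for $1\le i\le j-3$, so (T3) and (T4) hold. An independent set $I$ meets each root-to-leaf path in at most three vertices. Averaging over the paths gives $\sum_ix_i(I)\le3$. The ratio is therefore at least $k_1/3$.

\subsubsection*{A tower with random edges}
Suppose that $u\ge\sqrt\ell$. For a small constant $c_2>0$, let
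\[
k=k_2:=\lfloor c_2\kappa\rfloor,\qquad s_k=\lfloor R^{-k}/p\rfloor,\qquad d=\lceil\log k\rceil,\qquad d_m=\min\{m,d\}.
\]
Since $k=o(u)$, we have $s_k\ge k\to\infty$. The rule is that the new vertex of $V_i$ has exactly $d_{j-i}$ neighbors in $V_j$, for each $j\ge i+3$. If $c_2$ is small enough, these edges contribute
\[
\prod_{j\ge i+3}\binom{s_j}{d_{j-i}}p^{d_{j-i}}\ge\Bigl(\frac{R^{-k}}{2d}\Bigr)^{dk}\ge e^{-Ck^2\log k}\ge e^{-\ell/4}.
\]
The sets $N(v)\cap V_j$, for $v\in V_i$ and $j\ge i+3$, are independent and uniform among the subsets of their prescribed sizes.

\emph{Independent sets are light.} Fix $1\le i\le j-3$ and a set $Y\subseteq V_j\cup\dots\cup V_k$ with $\sum_hx_h(Y)\ge1$. Independently, each vertex of $V_i$ has no neighbor in $Y$ with probability at most
\[
\prod_{h\ge j}(1-x_h(Y))^{d_{h-i}}\le e^{-d_{j-i}}.
\]
The number $Z_Y$ of such vertices satisfies $\E e^{Z_Y}\le\exp(2s_ie^{-d_{j-i}})$. Hence
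\begin{equation}\label{eq:avoid}
Z_Y\le2s_ie^{-d_{j-i}}+3s_j
\end{equation}
except with probability $e^{-3s_j}$. There are at most $2^{2s_j}$ choices of $Y$. So \eqref{eq:avoid} holds for all $i$, $j$ and $Y$, except with probability $k^2e^{-s_k}=o(1)$.

Now let $I$ be independent with $\sum_ix_i(I)\ge1$. Take the largest $j$ with $\sum_{h\ge j}x_h(I)\ge1$; this sum is at most $2$. Levels $j-1$ and $j-2$ add at most $2$. For the lower levels, apply \eqref{eq:avoid} to $Y=I\cap(V_j\cup\dots\cup V_k)$. We obtain
\begin{equation}\label{eq:light}
\sum_ix_i(I)\le4+\sum_{m=3}^k\bigl(2e^{-m}+2e^{-d}+3R^{-m}\bigr)\le7 .
\end{equation}

\emph{Most vertices have suitable degrees.} For $j=1,\dots,k$ in turn, let $S_j$ consist of the vertices of $V_j$ that satisfy (T3) and (T4). Each $S_j$ depends only on the edges among $V_1,\dots,V_j$. We show by induction that, with high probability, $|S_j|\ge s_j/2$ for all $j$.

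The average over $V_j$ of the left side of (T4) is at most $\sum_{m\ge3}mR^{-m}\le4R^{-3}$. So at most a quarter of $V_j$ violates (T4).

For (T3), fix $1\le i\le j-3$, condition on the edges among $V_1,\dots,V_i$, and suppose that $|S_i|\ge s_i/2$. Fix $Y\subseteq V_j$ with $y:=|Y|/s_j\ge32R^{i-j}$. Independently, each vertex of $S_i$ has a neighbor in $Y$ with probability at least $y$. By the Chernoff bound, at least $ys_i/4\ge g|Y|$ of them do, except with probability $e^{-ys_i/16}\le e^{-2s_j}$. In that case some vertex of $Y$ has at least $g$ neighbors in $S_i$. Take a union bound over $Y$. Except with probability $e^{-s_j}$, fewer than $32R^{i-j}s_j$ vertices of $V_j$ violate (T3) for this $i$. Summing over $i$ removes less than another quarter of $V_j$. This completes the induction, with total failure probability at most $k^2e^{-s_k}=o(1)$.

By \eqref{eq:light}, the resulting tower has ratio at least $k_2/14$.

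\subsubsection*{Choosing the better tower}
Let $m=\min\{\log(\ell/p),\ell/u\}$. We have $\log(K)/u=1+\ell/u$, and Lemma~\ref{lem:upper} gives $\log\alpha\le2\log(\ell/p)$ with high probability. If $u<\sqrt\ell$, then $\ell/u>\kappa$ and $m\to\infty$, so $\Psi\le3m=O(k_1)$. Otherwise $\Psi\le2m+1+\kappa=O(k_1+k_2)$. In both cases, one of the towers has ratio at least $c\Psi$.
\end{proof}

\section{Discussion}

Lemmas~\ref{lem:phases} and~\ref{lem:upper} give the first part of our main result, and Lemmas~\ref{lem:dynamics} and~\ref{lem:towers} give the second.

\begin{theorem}
There are universal constants $c,C>0$ with the following property. Let $p=p(K)\le1/2$ satisfy $Kp\to\infty$, let $G\sim G(K,p)$, and let $\Psi$ be as in \eqref{eq:new}. With high probability over $G$, both of the following hold.
\begin{enumerate}
\item For every $P$ and every $T$, UCB-N and TS-N satisfy $\bar R_T\le C\,\Psi\log(KT)\,W$.
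\item There is a vector of means such that, for every $P$ with these means and every $T\ge K^8$, UCB-N satisfies $\bar R_T\ge c\,\Psi\log(KT)\,W$.
\end{enumerate}
In particular, $c\Psi\le\rho(G)\le C\Psi$.
\end{theorem}

The independence number of $G(K,p)$ has order $\log(Kp)/p$ with high probability, so we can read off the following cases.

\begin{corollary}
With high probability,
\[
\rho(G)=\begin{cases}
\Theta(\log\alpha)=\Theta(\log\log K)&\text{if }p=1/2,\\[2pt]
\Theta(\log\alpha)=\Theta(\sqrt{\log K})&\text{if }p=e^{-\sqrt{\log K}},\\[2pt]
\Theta\bigl(\sqrt{\log\alpha/\log\log\alpha}\bigr)&\text{if }p=K^{-\beta}\text{ for a fixed }\beta\in(0,1).
\end{cases}
\]
Moreover, $\rho(G)=O(\sqrt{\log K})$ for every $p$ covered by the theorem.
\end{corollary}

Thus $\alpha$ does not determine the extra factor, even among random graphs. As the graph becomes sparser, $\alpha$ keeps growing, while $\rho(G)$ rises to order $\sqrt{\log K}$ and then falls.

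Lemmas~\ref{lem:general} and~\ref{lem:dynamics} do not assume that the graph is random. For example, taking $s=\alpha$ in Lemma~\ref{lem:general} removes the extra factor for both algorithms on all graphs of bounded fractional chromatic number, including bipartite and planar graphs.

As the definition of $\rho(G)$ allows, the means in our lower bound depend on the graph and on the order used to break ties. We have not proved the lower bound for UCB-N with randomized tie-breaking, and we make no lower-bound claim for TS-N.

\end{document}
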